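\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\REL}{REL}
\DeclareMathOperator{\re}{Re}
\newcommand{\subhead}[1]{\par\medskip\noindent\textbf{#1.}\ }
\newenvironment{claim}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\title[Permanents of positive definite matrices]{The optimal exponent for approximating permanents of positive definite matrices with a given condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n\times n$ Hermitian matrices $A$ with spectrum in $[1,\kappa]$, where $\kappa$ is fixed, and find an explicit function $\rho(\kappa)$ with the following properties. For every fixed $\eps>0$, a deterministic polynomial time algorithm approximates $\per A$ within a factor of $e^{(\rho(\kappa)+\eps)n}$. For $\kappa>2$ and $0<\eps<\rho(\kappa)$, approximation within a factor of $e^{(\rho(\kappa)-\eps)n}$ is NP-hard. The function $\rho$ vanishes exactly for $\kappa\le 2$, is asymptotic to $(\kappa-2)^2/4$ as $\kappa$ decreases to $2$, and tends to Euler's constant as $\kappa\to\infty$.
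\end{abstract}

\maketitle

\section{Introduction and main results}

The \emph{permanent} of an $n\times n$ matrix $A=(a_{jk})$ is the sum
$$\per A=\sum_{\pi}a_{1\pi(1)}\cdots a_{n\pi(n)}$$
over the permutations $\pi$ of $\{1,\dots,n\}$. It is non-negative when $A$ is Hermitian positive semidefinite. We say that an algorithm \emph{approximates $\per A$ within a factor of $C$} if it returns a number $p$ with $p\le\per A\le Cp$. The entries of the input have rational real and imaginary parts.

For the class of all positive semidefinite matrices, the best exponential factor is known. Anari, Gurvits, Oveis Gharan and Saberi \cite{A+17} achieved $e^{(1+\gamma)n}$, where $\gamma\approx0.577$ is Euler's constant, see also \cite{YP22}. Meiburg \cite{Me23} proved that the factor $2^{n^{1-\eps}}$ is NP-hard to achieve, and Ebrahimnejad, Nagda and Oveis Gharan \cite{ENO24} proved the same for $e^{(\gamma-\eps)n}$. Recently, Anari and Ebrahimnejad \cite{AE26} achieved $e^{(\gamma+\eps)n}$. The hard instances in these papers are singular matrices.

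Well conditioned matrices behave differently. Barvinok \cite{Ba20} showed that if the spectrum of $A$ lies in $[1,2]$, then $\per A$ is the integral of a log-concave function, and so a randomized polynomial time algorithm approximates it within a factor of $1+\eps$.

In this paper we determine the best exponent, assuming $\mathrm{P}\ne\mathrm{NP}$, for every condition number between these two extremes. Let
$$P(t)=\int_0^\infty e^{-s}\ln(1+ts)\,ds\quad\text{for}\quad t\ge0 .$$
For $\kappa\ge2$ we write $\lambda=\kappa-1$ and define
$$\rho_1=\max_{t\ge0}\Bigl(\ln(1+t)-\frac t\lambda\Bigr)=\ln\lambda-1+\frac1\lambda,\qquad
\rho_2=\max_{t\ge0}\Bigl(P(t)-\frac t\lambda\Bigr),\qquad \rho(\kappa)=\rho_1-\rho_2 .$$
Then $\rho(2)=0$, and we let $\rho(\kappa)=0$ for $1\le\kappa<2$.

\begin{claim}{(1.1) Theorem}
Let us fix $\kappa\ge1$ and $\eps>0$.
\begin{enumerate}
\item There is a deterministic polynomial time algorithm which, given an $n\times n$ Hermitian matrix $A$ with spectrum in $[1,\kappa]$, approximates $\per A$ within a factor of $e^{(\rho(\kappa)+\eps)n}$.
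\item If $\kappa>2$ and $\eps<\rho(\kappa)$, then it is NP-hard to approximate the permanents of such matrices within a factor of $e^{(\rho(\kappa)-\eps)n}$. This holds already for real symmetric matrices with at most two distinct eigenvalues.
\end{enumerate}
\end{claim}

The degree of the polynomial in Part (1) depends on $\kappa$ and $\eps$. Part (2) also rules out randomized polynomial time algorithms, unless $\mathrm{NP}=\mathrm{RP}$.

\subhead{(1.2) The function $\rho$}
Concavity of the logarithm gives $\ln(1+t)-\gamma<P(t)<\ln(1+t)$ for $t>0$. Hence $0<\rho(\kappa)<\gamma$ for $\kappa>2$. In particular, the constant $2$ in \cite{Ba20} cannot be increased unless $\mathrm{NP}=\mathrm{RP}$, and the factor $e^{\gamma n}$ can be improved exponentially for every fixed $\kappa$. Since $P(t)=t-t^2+O(t^3)$ as $t\to0$ and $P(t)=\ln t-\gamma+o(1)$ as $t\to\infty$, we have
$$\rho(\kappa)=\frac{(\kappa-2)^2}4+O\bigl((\kappa-2)^3\bigr)\quad\text{as}\quad\kappa\downarrow2,\qquad\text{and}\qquad\lim_{\kappa\to\infty}\rho(\kappa)=\gamma .$$
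Numerically, $\rho(3)\approx0.078$, $\rho(11)\approx0.362$ and $\rho(101)\approx0.536$.

\subhead{(1.3) The method and related work}
The two maxima have a simple meaning. Let $A=I+\lambda\Pi$, where $\Pi$ is the orthogonal projection onto a subspace of dimension $o(n)$. If the subspace contains a vector of signs, then $\ln\per A$ is about $\rho_1n$. If the coordinates of all its vectors look like mixtures of centered Gaussians, then $\ln\per A$ is at most about $\rho_2n$. To make the two cases hard to tell apart, we use the construction of Guruswami, Raghavendra, Saket and Wu \cite{G+16} and Bri\"et, Regev and Saket \cite{BRS15}, on which \cite{ENO24} is also based. A spectral threshold for approximability is known for the Ising model as well, see \cite{EKZ22}, \cite{Ku23} and \cite{GKK24}.

The main work is in Part (1). There $A-I$ may have rank proportional to $n$, and Gaussian fluctuations contribute to $\ln\per A$ at order $n$. The relaxation of \cite{AE26} keeps only their second moments, and it overestimates $\per I$ by a factor of $(4/e)^n$. We proceed in three steps.

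First, we express $\ln\per A$, up to $\eps n$, through the expected value of a random maximization problem in $O(n)$ variables that obeys the same spectral bound. For this we discretize the variational formula of Bou\'e and Dupuis \cite{BD98}, using the F\"ollmer drift as in \cite{Le13}, and sample the noise on a tree of bounded size, as in \cite{KMN02}.

Second, we show that the semidefinite relaxation of this problem loses at most $\rho(\kappa)$ per coordinate. The rounding is Gaussian, as in \cite{A+17} and \cite{YP22}, but with a reduced variance. Its analysis rests on a sharp inequality in two variables, Lemma 2.5.

Third, we compute the expected value of the relaxation deterministically. We regularize it by the trace of an inverse matrix, a barrier familiar from \cite{BSS12} and \cite{ALO15}, and prove that the solution is then close to a polynomial of bounded degree in the noise. Optimizing over such polynomials is a single convex program of polynomial size.

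\section{Proofs: the algorithm}

We may assume that $\kappa\ge2$, so that $\lambda=\kappa-1\ge1$. We write $\rho=\rho(\kappa)$.

\subhead{(2.1) The integral formula}
We denote by $\|\cdot\|$ the Euclidean norm of a vector or the Hilbert--Schmidt norm of a matrix, and by $\|\cdot\|_{\op}$ the operator norm. A \emph{standard Gaussian} vector in $\C^n$ has density $\pi^{-n}e^{-\|z\|^2}$. For a matrix or a column vector $X$ with rows $X_1,\dots,X_m$, let
$$\Psi(X)=\sum_{j=1}^m\ln\bigl(1+\|X_j\|^2\bigr).$$
The function $\ln(1+x^2)$ is $1$-Lipschitz on $\R$, and therefore
\begin{equation}\tag{2.1.1}
|\Psi(X)-\Psi(X')|\le\sqrt m\,\|X-X'\| .
\end{equation}

Let $L=(A-I)^{1/2}$ and $F(z)=\Psi(Lz)$. Then $\|L\|_{\op}^2\le\lambda$, and $F$ is Lipschitz with constant $K=\sqrt{\lambda n}$. For a standard Gaussian $g\in\C^n$ we have
\begin{equation}\tag{2.1.2}
\per A=\E e^{F(g)} .
\end{equation}
This is the representation of \cite{Ba20}, and it holds whenever $A-I$ is positive semidefinite: by the Wick formula, both sides equal the sum of the principal subpermanents of $A-I$.

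We also use the following inequality, for a Lipschitz function $f$, a vector $u$ and $\xi=g/\sqrt T$ with $T>0$:
\begin{equation}\tag{2.1.3}
\ln\E e^{f(\xi)}=\ln\E e^{f(u+\xi)-T\|u\|^2-2T\re\langle u,\xi\rangle}\ \ge\ \E f(u+\xi)-T\|u\|^2 .
\end{equation}
The first lemma says that little is lost if (2.1.3) is applied in many small steps.

\begin{claim}{(2.2) Lemma}
Let $T$ be a positive integer and $\xi=g/\sqrt T$. Let $W_T=F$ and
$$W_{t-1}(z)=\max_{u\in\C^n}\Bigl(\E W_t(z+u+\xi)-T\|u\|^2\Bigr)\quad\text{for}\quad t=T,\dots,1 .$$
Then
$$\ln\per A-\frac{\lambda n}{2\sqrt T}\ \le\ W_0(0)\ \le\ \ln\per A .$$
\end{claim}

\begin{proof}
By induction, all $W_t$ are $K$-Lipschitz, so the maxima exist. For $0\le s\le1$, let
$$V(s,z)=\ln\E\exp F\bigl(z+\sqrt{1-s}\,g\bigr).$$
By (2.1.3) and downward induction, $W_t\le V(t/T,\cdot)$. Since $V(0,0)=\ln\per A$, the upper bound follows.

We identify $\C^n$ with $\R^{2n}$. The function $V$ is smooth, its derivatives in $z$ of each positive order are bounded, $\|\nabla V\|\le K$, and
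$$\partial_sV+\tfrac14\Delta V+\tfrac14\|\nabla V\|^2=0 .$$
Let $B_s$ be the Brownian motion with generator $\frac14\Delta$, so that $B_1$ is standard Gaussian. Let $X_s$ solve
$$dX_s=v_s\,ds+dB_s,\qquad X_0=0,\qquad\text{where}\quad v_s=\tfrac12\nabla V(s,X_s).$$
By It\^o's formula, the equation for $V$ and the gradient of that equation, both $V(s,X_s)-\int_0^s\|v_r\|^2dr$ and $v_s$ are martingales. In particular,
$$\ln\per A=\E F(X_1)-\int_0^1\E\|v_s\|^2\,ds .$$

Let $u_t=v_{(t-1)/T}/T$ and $Z_t=u_1+\dots+u_t+B_{t/T}$. The increment $B_{t/T}-B_{(t-1)/T}$ is distributed as $\xi$ and is independent of $(Z_{t-1},u_t)$. Hence $\E W_{t-1}(Z_{t-1})\ge\E W_t(Z_t)-T\,\E\|u_t\|^2$. Summing over $t$ and using that $\E\|v_s\|^2$ is non-decreasing, we get
$$W_0(0)\ge\E F(Z_T)-\int_0^1\E\|v_s\|^2\,ds .$$
By the Cauchy--Schwarz inequality and the orthogonality of martingale increments,
$$\E\|X_1-Z_T\|^2\le\frac1T\sum_{t=1}^T\E\|v_{t/T}-v_{(t-1)/T}\|^2\le\frac{K^2}{4T}.$$
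Thus $\E F(Z_T)\ge\E F(X_1)-K^2/(2\sqrt T)$, which gives the lower bound.
\end{proof}

Next, we replace the nested expectations by a single one.

\begin{claim}{(2.3) Lemma}
For every $\eps>0$ there is a positive integer $\nu=\nu(\lambda,\eps)$ with the following property. Let $m=\nu n$. From $L$ one can construct, in polynomial time, an $m\times d$ matrix $\Lambda$ and an $m\times d'$ matrix $S$ such that
$$d\le m,\qquad d'\le2m,\qquad\|\Lambda\|_{\op}^2\le\lambda,\qquad\|S\|_{\op}^2\le\lambda\nu,\qquad\|S\|^2\le\lambda m,$$
and such that the function
$$\OPT(h)=\max_{x\in\C^d}\Bigl(\Psi(h+\Lambda x)-\|x\|^2\Bigr),\qquad h\in\C^m,$$
satisfies
$$\Bigl|\frac1\nu\,\E\OPT(S\zeta)-\ln\per A\Bigr|\le\eps n$$
for a standard Gaussian $\zeta\in\C^{d'}$.
\end{claim}

\begin{proof}
Let $T\ge2$ and $N=T^4$. We consider the tree of words $\alpha$ of length $|\alpha|\le T$ in the alphabet $\{1,\dots,N\}$. It has $\nu=N^T$ leaves. To the non-empty words we attach independent standard Gaussian vectors $\zeta_\alpha\in\C^n$, which together form $\zeta$. For a leaf $\beta$, let $\widehat W_\beta=F$. For $|\alpha|<T$, let
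$$Y_\alpha(z)=\frac1N\sum_{i=1}^N\widehat W_{\alpha i}\Bigl(z+\frac{\zeta_{\alpha i}}{\sqrt T}\Bigr),\qquad
\widehat W_\alpha(z)=\max_{u\in\C^n}\Bigl(Y_\alpha(z+u)-T\|u\|^2\Bigr).$$
These functions are $K$-Lipschitz in $z$. We claim that for every $z$,
\begin{equation}\tag{2.3.1}
0\le\E\widehat W_\alpha(z)-W_{|\alpha|}(z)\le(T-|\alpha|)\,\omega,\qquad\text{where}\quad\omega=\frac{3K^2}{T^2}+K\sqrt{\frac{2n\ln(3T)}N}.
\end{equation}

We use downward induction on $|\alpha|$. Since $\widehat W_{\alpha i}$ is independent of $\zeta_{\alpha i}$, it suffices to show that
$$0\le\E\widehat W_\alpha(z)-\max_u\Bigl(\E Y_\alpha(z+u)-T\|u\|^2\Bigr)\le\omega .$$
The left inequality is clear. Comparison with $u=0$ shows that the maximum defining $\widehat W_\alpha(z)$ is attained in the ball $\|u\|\le K/T$, on which the function being maximized is $3K$-Lipschitz. The ball has a $K/T^2$-net of at most $(3T)^{2n}$ points, and restricting $u$ to the net costs at most $3K^2/T^2$.

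For a fixed $u$, replacing $\zeta$ by $\zeta'$ changes $Y_\alpha(z+u)$ by at most
$$\frac K{\sqrt T}\sum_{k=1}^{T-|\alpha|}N^{-k}\sum_{|\alpha'|=k}\|\zeta_{\alpha\alpha'}-\zeta'_{\alpha\alpha'}\|\ \le\ \frac K{\sqrt N}\,\|\zeta-\zeta'\| .$$
By Gaussian concentration, $Y_\alpha(z+u)-\E Y_\alpha(z+u)$ is subgaussian with variance proxy $K^2/(2N)$. The expected maximum of these variables over the net is therefore at most $K\sqrt{2n\ln(3T)/N}$. This proves (2.3.1). By (2.3.1) and Lemma 2.2, we can choose $T=T(\lambda,\eps)$ so that
$$\bigl|\E\widehat W_\emptyset(0)-\ln\per A\bigr|\le\eps n .$$

Let us write $\alpha\prec\beta$ if $\alpha$ is a proper prefix of $\beta$. Unfolding the recursion, we obtain
$$\nu\,\widehat W_\emptyset(0)=\max_{(u_\alpha)}\Biggl(\sum_{|\beta|=T}F\Bigl(\sum_{\alpha\prec\beta}u_\alpha+\frac1{\sqrt T}\sum_{\emptyset\ne\alpha\preceq\beta}\zeta_\alpha\Bigr)-T\sum_{|\alpha|<T}N^{T-|\alpha|}\|u_\alpha\|^2\Biggr).$$
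We substitute $x_\alpha=(TN^{T-|\alpha|})^{1/2}u_\alpha$ and define $\Lambda$ and $S$ by their blocks of rows, indexed by the leaves:
$$(\Lambda x)_\beta=L\sum_{\alpha\prec\beta}u_\alpha,\qquad(S\zeta)_\beta=\frac1{\sqrt T}\,L\sum_{\emptyset\ne\alpha\preceq\beta}\zeta_\alpha .$$
Then $\nu\,\widehat W_\emptyset(0)=\OPT(S\zeta)$. By the Cauchy--Schwarz inequality,
$$\|\Lambda x\|^2\le\lambda T\sum_\beta\sum_{\alpha\prec\beta}\|u_\alpha\|^2=\lambda\|x\|^2,$$
and similarly $\|S\zeta\|^2\le\lambda\nu\|\zeta\|^2$. Finally, $\|S\|^2=\E\|S\zeta\|^2=\nu\|L\|^2\le\lambda m$. The bounds on $d$ and $d'$ follow by counting words.
\end{proof}

We turn to the inequality that produces the constant $\rho$. Let $g_1,g_2\in\C$ be independent standard Gaussians. For $a,t\ge0$, we define
$$G(a,t)=\E\ln\bigl(1+|\sqrt a+\sqrt t\,g_1|^2\bigr)\qquad\text{and}\qquad\Gamma(a,t)=\partial_aG(a,t).$$
Thus $G(0,t)=P(t)$. The derivative $P'$ decreases strictly from $1$ to $0$, so for each $x>0$ there is a unique $\sigma(x)>0$ with
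$$P'\bigl(\sigma(x)\bigr)=\frac1{1+x}.$$

\begin{claim}{(2.4) Lemma}
The following statements hold.
\begin{enumerate}
\item We have $\partial_tG\le\Gamma$, and $\Gamma(a,t)$ is decreasing in $t$.
\item The ratio $\sigma(x)/x$ is smaller than $1$ and is non-decreasing in $x$.
\item For $x>0$ and $0<\theta<1$, we have
$$\Gamma\bigl(\theta x,\,(1-\theta)\sigma(x)\bigr)>\frac1{1+x}.$$
\end{enumerate}
\end{claim}

\begin{proof}
From $\ln(1+x)=\int_0^\infty e^{-s}(1-e^{-sx})\,ds/s$ we get
$$G(a,t)=\int_0^\infty e^{-s}\Bigl(1-\frac{e^{-sa/(1+st)}}{1+st}\Bigr)\frac{ds}s .$$
Hence $G$ is smooth in the closed quadrant, and
$$\Gamma=\int_0^\infty\frac{e^{-s}e^{-sa/(1+st)}}{(1+st)^2}\,ds,\qquad\partial_tG=\Gamma-a\int_0^\infty\frac{se^{-s}e^{-sa/(1+st)}}{(1+st)^3}\,ds .$$
So $\partial_tG\le\Gamma$ and $\Gamma(0,t)=P'(t)$. The formula for $\Gamma$ says that
$$\Gamma(a,t)=\E v,\qquad\text{where}\quad v=\frac1{1+R}\quad\text{and}\quad R=|\sqrt a+\sqrt t\,g_1|^2+t|g_2|^2 .$$
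The heat equation in $\C^2$ gives $\partial_t\E f(R)=\E(Rf''(R)+2f'(R))$. Since $R$ is homogeneous of degree $1$ in $(a,t)$, we also have $(a\partial_a+t\partial_t)\E f(R)=\E Rf'(R)$. For $f(R)=1/(1+R)$ these identities become
\begin{equation}\tag{2.4.1}
\partial_t\Gamma=-2\,\E v^3,\qquad a\,\partial_a\Gamma+t\,\partial_t\Gamma=-\E(v-v^2).
\end{equation}
The first of them completes the proof of Part (1).

By Jensen's inequality,
$$P'(x)=\E\frac{|g_1|^2}{1+x|g_1|^2}<\frac1{1+x},$$
and hence $\sigma=\sigma(x)<x$. At the point $(a,t)=(0,\sigma)$, the second identity of (2.4.1) gives
$$-\sigma P''(\sigma)=\E(v-v^2)\le\E v-(\E v)^2=\frac x{(1+x)^2}=-x\sigma'(x)P''(\sigma).$$
Thus $x\sigma'(x)\ge\sigma(x)$, and Part (2) follows.

To prove Part (3), we fix $x$ and let $\phi(\theta)=\Gamma(\theta x,(1-\theta)\sigma)$ and $\bar v=1/(1+x)$. Then $\phi(0)=\phi(1)=\bar v$. Let $\mathbf E_\theta$ denote the expectation for $a=\theta x$ and $t=(1-\theta)\sigma$. By (2.4.1),
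$$-\theta\phi'(\theta)=\mathbf E_\theta\,\chi(v),\qquad\text{where}\quad\chi(v)=v-v^2-2\sigma v^3 .$$
In particular, $\mathbf E_0\,\chi(v)=0$. The function $\chi$ is strictly concave on $[0,1]$. We claim that
\begin{equation}\tag{2.4.2}
\phi'(\theta)<0\quad\text{whenever}\quad0<\theta\le1\ \text{ and }\ \phi(\theta)=\bar v .
\end{equation}
For $\theta=1$, this is Jensen's inequality $\chi(\bar v)>\mathbf E_0\,\chi(v)$.

Let $0<\theta<1$. The variable $R$ has the non-central chi-square density
$$\frac{R}{t^2}\,e^{-(a+R)/t}\,J\Bigl(\frac{aR}{t^2}\Bigr),\qquad\text{where}\quad J(z)=\sum_{k\ge0}\frac{z^k}{k!\,(k+1)!}=\prod_{i\ge1}\Bigl(1+\frac{4z}{j_i^2}\Bigr)$$
and the $j_i$ are the positive zeros of the Bessel function of order $1$. Consequently, the ratio $r$ of the density of $R$ under $\mathbf E_\theta$ to its density under $\mathbf E_0$ is a strictly log-concave function of $R$. The set where $r\ge1$ is therefore an interval of positive length. In the variable $v$, let its endpoints be $0\le v_1<v_2\le1$, and let $l$ be the affine function that agrees with $\chi$ at $v_1$ and $v_2$. Then $(\chi-l)(r-1)>0$ almost everywhere. If $\phi(\theta)=\bar v$, then $\mathbf E_\theta\,l(v)=\mathbf E_0\,l(v)$, and so
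$$\mathbf E_\theta\,\chi(v)=\mathbf E_\theta\,\chi(v)-\mathbf E_0\,\chi(v)=\mathbf E_0\bigl[(\chi-l)(r-1)\bigr]>0 .$$
This proves (2.4.2).

It follows that $\phi>\bar v$ immediately to the left of $1$. If $\phi-\bar v$ had a zero in $(0,1)$, then at the largest such zero we would have $\phi'\ge0$, contrary to (2.4.2).
\end{proof}

\begin{claim}{(2.5) Lemma}
There is $\tau=\tau(\lambda)\in[0,1)$ such that
$$\ln(1+a+q)-G(a,\tau q)-\frac{(1-\tau)q}\lambda\ \le\ \rho\qquad\text{for all}\quad a,q\ge0 .$$
\end{claim}

\begin{proof}
If $\lambda=1$, we take $\tau=0$ and use $\ln(1+a+q)\le\ln(1+a)+q$.

Let $\lambda>1$, $q_*=\lambda-1$ and $\tau=\sigma(q_*)/q_*$. We denote the left hand side by $H(a,q)$. The maxima defining $\rho_1$ and $\rho_2$ are attained at $q_*$ and $\sigma(q_*)$ respectively, so $\rho=H(0,q_*)$.

First, let $a=0$. We have
$$\partial_qH(0,q)=\tau\Bigl(\frac1{1+q}-P'(\tau q)\Bigr)+(1-\tau)\Bigl(\frac1{1+q}-\frac1\lambda\Bigr).$$
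If $q\ge q_*$, then $\tau q\le\sigma(q)$ by Part (2) of Lemma 2.4, and both terms are non-positive. If $0<q\le q_*$, both terms are non-negative for the same reason. Hence $H(0,q)\le\rho$ for all $q$.

Now we consider a rectangle $[0,a_0]\times[0,q_0]$ with $q_0\ge q_*$. Among the points where $H$ attains its maximum on the rectangle, let $(a,q)$ be one with the smallest $a$. It suffices to show that $a=0$. Suppose that $a>0$, and let $x=a+q$. Since $H(a,0)=0=H(0,0)$, we have $q>0$.

If $x\ge q_*$, let $\theta=a/x$. Then $\tau q\le(1-\theta)\sigma(x)$ by Part (2) of Lemma 2.4, and Parts (1) and (3) give
$$\partial_aH=\frac1{1+x}-\Gamma(a,\tau q)<0 .$$
Decreasing $a$ increases $H$, which is a contradiction.

If $x<q_*$, then in a neighborhood of $(a,q)$ we have
$$\partial_qH-\tau\,\partial_aH=(1-\tau)\Bigl(\frac1{1+a+q}-\frac1\lambda\Bigr)+\tau\,(\Gamma-\partial_tG)(a,\tau q)>0 .$$
A small step in the direction $(-\tau,1)$ stays in the rectangle and increases $H$, which is again a contradiction.
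\end{proof}

In the next two lemmas, $\Lambda$ is any $m\times d$ matrix with $d\le m$ and $\|\Lambda\|_{\op}^2\le\lambda$, and $\Lambda_1,\dots,\Lambda_m$ are its rows. Let $u=(x,U)$, where $x\in\C^d$ and $U$ is a matrix with $d$ rows. We view $u$ as a matrix with first column $x$. For $h\in\C^m$, we define
$$s_j(h,u)=|h_j+\Lambda_jx|^2+\|\Lambda_jU\|^2,\qquad\Phi(h,u)=\sum_{j=1}^m\ln\bigl(1+s_j(h,u)\bigr)-\|u\|^2$$
and
$$\REL(h)=\max_u\Phi(h,u).$$
Since $\Phi$ depends on $U$ only through $UU^*$, the maximum is attained with a $d\times d$ positive semidefinite $U$.

\begin{claim}{(2.6) Lemma}
For every $h\in\C^m$, we have $\OPT(h)\le\REL(h)\le\OPT(h)+\rho m$.
\end{claim}

\begin{proof}
The first inequality follows by taking $U=0$. For the second, given $u=(x,U)$, let $x'=x+\sqrt\tau\,Ug$, where $g$ is standard Gaussian. Let $a_j=|h_j+\Lambda_jx|^2$ and $q_j=\|\Lambda_jU\|^2$. By Lemma 2.5,
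\begin{align*}
\OPT(h)&\ge\E\bigl(\Psi(h+\Lambda x')-\|x'\|^2\bigr)=\sum_{j=1}^mG(a_j,\tau q_j)-\|x\|^2-\tau\|U\|^2\\
&\ge\Phi(h,u)-\rho m+(1-\tau)\Bigl(\|U\|^2-\frac{\|\Lambda U\|^2}\lambda\Bigr).
\end{align*}
The last term is non-negative.
\end{proof}

It remains to compute $\E\REL(S\zeta)$ without randomness. The key is that a nearly optimal $u$ can be chosen to vary slowly with $h$.

\begin{claim}{(2.7) Lemma}
For every $0<\eta\le1$ there is a smooth map $h\mapsto u(h)=(x,U)$, where $U$ is a $d\times d$ matrix, such that for all $h\in\C^m$,
\begin{enumerate}
\item $\|u(h)\|^2\le9\lambda m$ and $\Phi(h,u(h))\ge\REL(h)-7\eta\lambda m$;
\item the differential of $u$ at $h$, as a real linear map, has Hilbert--Schmidt norm at most $C\sqrt m$, where $C$ depends only on $\lambda$ and $\eta$.
\end{enumerate}
\end{claim}

\begin{proof}
We construct a maximizer of
$$\Phi_\eta(h,u)=\Phi(h,u)-\eta\|x\|^2+2\eta\re\tr U$$
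by duality. For $y\in\R^m$, let $Y$ be the diagonal matrix with diagonal $y$, and let $M=I-\Lambda^*Y\Lambda$. Let $\mathcal D$ be the set of $y$ with positive coordinates for which $M$ is positive definite. It is open, convex and non-empty. For $y\in\mathcal D$, let
$$Q(y,h)=\max_{u=(x,U)}\Bigl(\sum_{j=1}^my_js_j(h,u)-(1+\eta)\|x\|^2-\|U\|^2+2\eta\re\tr U\Bigr).$$
This is the maximum of a strictly concave quadratic function, and it is attained at
\begin{equation}\tag{2.7.1}
x=(M+\eta I)^{-1}\Lambda^*Yh,\qquad U=\eta M^{-1}.
\end{equation}
The function $Q$ is smooth. It is convex in $y$, being a maximum of affine functions, and $\partial Q/\partial y_j$ is the value of $s_j$ at (2.7.1). Taking $x=0$, we see that $Q\ge\eta^2\tr M^{-1}$.

Therefore, the function
$$y\longmapsto Q(y,h)+\sum_{j=1}^m(y_j-1-\ln y_j)$$
has a positive definite Hessian, and it tends to $+\infty$ at the boundary of $\mathcal D$ and at infinity. It has a unique minimum point $y=y(h)$, which is smooth in $h$ by the implicit function theorem. We define $u(h)$ by (2.7.1) with $y=y(h)$. At the minimum,
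\begin{equation}\tag{2.7.2}
1+s_j-\frac1{y_j}=0\quad\text{for}\quad j=1,\dots,m .
\end{equation}
The inequality $\ln(1+s)\le y_js+y_j-1-\ln y_j$ holds for all $s\ge0$, with equality when $y_j=1/(1+s)$. Together with (2.7.2), it shows that $u(h)$ maximizes $\Phi_\eta(h,\cdot)$.

Comparing $u=u(h)$ with $0$ and using (2.1.1) and $|\tr U|\le\sqrt m\,\|U\|$, we get
$$\|u\|^2\le\bigl(\sqrt{\lambda m}+2\eta\sqrt m\bigr)\|u\|,\qquad\text{so}\qquad\|u\|\le3\sqrt{\lambda m}.$$
In the same way, a maximizer $u^\circ=(x^\circ,U^\circ)$ of $\Phi(h,\cdot)$ has $\|u^\circ\|^2\le\lambda m$. We take $U^\circ$ positive semidefinite. Then
$$\Phi(h,u)\ge\Phi_\eta(h,u)-6\eta\lambda m\ge\Phi_\eta(h,u^\circ)-6\eta\lambda m\ge\REL(h)-7\eta\lambda m,$$
which proves Part (1).

Let $w=h+\Lambda x$. By (2.7.2),
\begin{equation}\tag{2.7.3}
y_j\le1,\qquad y_j|w_j|\le\tfrac12,\qquad y_j\|\Lambda_jU\|^2\le1 .
\end{equation}
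We denote by a dot the derivative in a direction $\dot h\in\C^m$, and we let $b_j=\dot y_j/y_j$. With $y$ held fixed, $U$ does not depend on $h$, and the derivative of $w$ is
$$w'=\dot h+\Lambda(M+\eta I)^{-1}\Lambda^*Y\dot h .$$
Thus $\|w'\|\le c\|\dot h\|$, where $c=1+\lambda/\eta$. Differentiating (2.7.2), we get
$$\frac{\dot y_j}{y_j^2}+\bigl(\nabla_y^2Q\;\dot y\bigr)_j+2\re\bigl(\overline{w_j}\,w_j'\bigr)=0 .$$
We multiply by $\dot y_j$ and sum over $j$. By the convexity of $Q$ and (2.7.3), we obtain $\|b\|^2\le\sum_j|b_j|\,|w_j'|$. Hence
\begin{equation}\tag{2.7.4}
\|b\|\le c\|\dot h\| .
\end{equation}

Differentiating (2.7.1), we find that $\dot x=(M+\eta I)^{-1}\Lambda^*(\dot Yw+Y\dot h)$. By (2.7.3) and (2.7.4), the operator norm of $\dot h\mapsto\dot x$ is at most $(\sqrt\lambda/\eta)(1+c/2)$. Its Hilbert--Schmidt norm is at most $\sqrt{2m}$ times as large. Next,
$$\dot U=\eta M^{-1}\Lambda^*\dot Y\Lambda M^{-1}=\sum_{j=1}^mb_j\Theta_j,\qquad\text{where}\quad\Theta_j=\frac{y_j}\eta\,(\Lambda_jU)^*(\Lambda_jU).$$
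By (2.7.3), $\|\Theta_j\|=y_j\|\Lambda_jU\|^2/\eta\le1/\eta$. So the map $b\mapsto\dot U$ has Hilbert--Schmidt norm at most $\sqrt m/\eta$. By (2.7.4), the map $\dot h\mapsto\dot U$ has Hilbert--Schmidt norm at most $c\sqrt m/\eta$, and Part (2) follows.
\end{proof}

\subhead{(2.8) Proof of Part (1) of Theorem 1.1}
We use the following theorem of Kane \cite{Ka11}. For fixed $D$ and $\delta>0$, one can construct, in deterministic time polynomial in $k$, a multiset $\Omega\subset\R^k$ such that for every real polynomial $p$ of degree at most $2D$, the proportion of points of $\Omega$ with $p>0$ is within $\delta$ of the Gaussian measure of the set $\{p>0\}$.

Let $\nu$, $m$, $\Lambda$ and $S$ be as in Lemma 2.3. We show how to compute $\E\REL(S\zeta)$ within $4\eps m$. All the parameters below depend only on $\lambda$ and $\eps$.

\emph{Restriction to polynomials.} For $D\ge1$, let $\mathcal P$ be the set of matrix-valued functions $u(\zeta)=(x(\zeta),U(\zeta))$, with $d$ rows and any number of columns, whose entries are polynomials of degree at most $D$ in the $2d'$ real coordinates of $\zeta$, and which satisfy $\E\|u(\zeta)\|^2\le9\lambda m$. Clearly,
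$$\sup_{u\in\mathcal P}\E\Phi\bigl(S\zeta,u(\zeta)\bigr)\le\E\REL(S\zeta).$$

Let $\eta=\min\{1,\eps/(7\lambda)\}$, and let $u^\eta(\zeta)$ be the map of Lemma 2.7 evaluated at $h=S\zeta$. The sum of the squared norms of its partial derivatives is at most $C^2\lambda\nu m$. Let $u^D$ be the part of degree at most $D$ in the Hermite expansion of $u^\eta$. Then $\E\|u^D\|^2\le\E\|u^\eta\|^2$, so $u^D\in\mathcal P$. The Hermite component of degree $k$ contributes $2k$ times its mean square to the mean square of the gradient. Therefore,
$$\E\|u^\eta-u^D\|^2\le\frac{C^2\lambda\nu m}D .$$
By (2.1.1), replacing $u^\eta$ with $u^D$ decreases $\E\Phi$ by at most $C\lambda m\sqrt{\nu/D}$. We choose $D$ so that this is at most $\eps m$. Then
\begin{equation}\tag{2.8.1}
\Bigl|\sup_{u\in\mathcal P}\E\Phi\bigl(S\zeta,u(\zeta)\bigr)-\E\REL(S\zeta)\Bigr|\le2\eps m .
\end{equation}

\emph{Removing the expectation.} For $u\in\mathcal P$, the function $p_j(\zeta)=s_j(S\zeta,u(\zeta))$ is a non-negative polynomial of degree at most $2D$, and
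$$\sum_{j=1}^m\E p_j\le2\|S\|^2+2\lambda\,\E\|u\|^2\le20\lambda^2m .$$
Let $s_0=40\lambda^2/\eps$, and let
$$\psi(s)=\ln\bigl(1+\min\{s,s_0\}\bigr)=\int_0^{s_0}\mathbf 1_{\{s>t\}}\,\frac{dt}{1+t}.$$
The function $\psi$ is concave, and $0\le\ln(1+s)-\psi(s)\le s/s_0$ for $s\ge0$. Let $\Omega\subset\R^{2d'}$ be Kane's multiset for the distribution of $\zeta$, with $\delta=\eps/(2\ln(1+s_0))$. We define
$$\widetilde\Phi(u)=\frac1{|\Omega|}\sum_{\zeta\in\Omega}\sum_{j=1}^m\psi\bigl(p_j(\zeta)\bigr)-\E\|u\|^2 .$$
Applying the defining property of $\Omega$ to the polynomials $p_j-t$, we get
\begin{equation}\tag{2.8.2}
\bigl|\widetilde\Phi(u)-\E\Phi\bigl(S\zeta,u(\zeta)\bigr)\bigr|\le\eps m\qquad\text{for all}\quad u\in\mathcal P .
\end{equation}

\emph{The convex program.} We expand each column of $u$ in the orthonormal Hermite polynomials of degree at most $D$. The coefficients form a matrix $\hat u$ with $d\binom{2d'+D}D$ rows, a number polynomial in $n$. Let $\hat x$ be its first column, and let $\widehat X=\hat u\hat u^*$. As $u$ ranges over $\mathcal P$, the pair $(\hat x,\widehat X)$ ranges over the compact convex set
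$$\begin{pmatrix}1&\hat x^*\\ \hat x&\widehat X\end{pmatrix}\succeq0,\qquad\tr\widehat X\le9\lambda m .$$
We have $\E\|u\|^2=\tr\widehat X$. For a fixed $\zeta$ and $h=S\zeta$, the number
$$p_j(\zeta)=|h_j|^2+2\re\bigl(\overline{h_j}\,\Lambda_jx(\zeta)\bigr)+\Lambda_ju(\zeta)u(\zeta)^*\Lambda_j^*$$
is an affine function of $(\hat x,\widehat X)$. Thus $\widetilde\Phi$ is an explicit concave function of $(\hat x,\widehat X)$, and the ellipsoid method \cite{GLS93} finds its maximum within $\eps m$ in polynomial time. On the feasible set, the objective is Lipschitz in the variables and in the data ($\Lambda$, the vectors $S\zeta$ and the values of the Hermite polynomials on $\Omega$), with a constant of polynomial bit size. So it suffices to compute the data to polynomially many bits.

Let $\mu$ be the computed value. By (2.8.1) and (2.8.2), we have $|\mu-\E\REL(S\zeta)|\le4\eps m$. Lemmas 2.3 and 2.6 now give
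$$\frac\mu\nu-(\rho+5\eps)n\ \le\ \ln\per A\ \le\ \frac\mu\nu+5\eps n .$$
We output the exponential of the left hand side, rounded down with sufficient accuracy. Since $\eps>0$ is arbitrary, Part (1) follows. \qed

\section{Proofs: hardness}

Let $\kappa>2$. Since $\rho$ is continuous, we may decrease $\kappa$ slightly and assume that $\lambda=\kappa-1>1$ is rational. We write $[k]=\{1,\dots,k\}$.

\subhead{(3.1) Smooth label cover}
An instance consists of a regular graph $(V,E)$ and a map $\pi_{ev}:[k]\to[l]$ for every edge $e$ and each endpoint $v$ of $e$. A labeling $f:V\to[k]$ \emph{satisfies} an edge $e=\{v,w\}$ if $\pi_{ev}(f(v))=\pi_{ew}(f(w))$. We use the following result of \cite{G+16}, in the form given in Theorem 2.1 of \cite{BRS15}.

For all $\alpha,\beta>0$ there are integers $k$ and $l$, and an integer $b$ depending only on $\alpha$, such that it is NP-hard to distinguish the instances in which some labeling satisfies all edges (YES) from those in which every labeling satisfies less than an $\alpha$ fraction of the edges (NO). Moreover, the instances have the following properties.
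\begin{itemize}
\item For every vertex $v$ and labels $i\ne i'$, we have $\pi_{ev}(i)=\pi_{ev}(i')$ for at most a $\beta$ fraction of the edges $e$ at $v$.
\item Every set $\pi_{ev}^{-1}(j)$ has at most $b$ elements.
\item A set of $\theta|V|$ vertices spans at least $\theta^2|E|/2$ edges. (We need this only for $\theta$ bounded below by a constant.)
\end{itemize}

Let $\mathcal H$ be the space of families $a=(a_v)_{v\in V}$ of vectors $a_v\in\C^k$ such that
\begin{equation}\tag{3.1.1}
\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}a_w(i)\qquad\text{for all}\quad e=\{v,w\}\in E\ \text{ and }\ j\in[l].
\end{equation}
In the YES case, $\mathcal H$ contains a family in which every $a_v$ is a standard basis vector. The next lemma is the decoding argument of Section 3.3 of \cite{BRS15}, in the form that we need.

\begin{claim}{(3.2) Lemma}
For every $0<\delta<1$ one can choose $\alpha$ and $\beta$ so that in the NO case, for every $a\in\mathcal H$, at most $\delta|V|$ vertices $v$ satisfy both $\|a_v\|\le1/\delta$ and $\max_i|a_v(i)|\ge\delta$.
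\end{claim}

\begin{proof}
Let $\alpha=\delta^{10}/64$, which determines $b$, and let $\beta=\delta^{10}/(1024\,b^4)$. Suppose that the set $V_0$ of such vertices has more than $\delta|V|$ elements. For $v\in V_0$, let
$$I_v=\{i:|a_v(i)|\ge\delta/2\},\qquad I_v'=\{i:|a_v(i)|\ge\delta/(4b)\}.$$
Then $|I_v|\le4\delta^{-4}$ and $|I_v'|\le16b^2\delta^{-4}$. The map $\pi_{ev}$ fails to be injective on $I_v'$ for at most a fraction $\beta|I_v'|^2/2\le\delta^2/8$ of the edges at $v$. Hence for at least $\delta^2|E|/4$ edges $e=\{v,w\}$, both endpoints lie in $V_0$, the map $\pi_{ev}$ is injective on $I_v'$, and $\pi_{ew}$ is injective on $I_w'$.

For such an edge, let $|a_v(i)|\ge\delta$ and $j=\pi_{ev}(i)$. The left side of (3.1.1) has absolute value at least $3\delta/4$. On the right side, all terms but at most one are smaller than $\delta/(4b)$ in absolute value, so $\pi_{ew}^{-1}(j)$ meets $I_w$.

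We label each $v\in V_0$ by an independent uniformly random element of $I_v$. The expected fraction of satisfied edges is at least $(\delta^2/4)(\delta^8/16)=\alpha$, which is a contradiction.
\end{proof}

When $A-I$ has low rank, the integral (2.1.2) is governed by the maximum of the integrand. The analogous fact for matrices $A$ of low rank is used in \cite{Me23} and \cite{ENO24}.

\begin{claim}{(3.3) Lemma}
Let $\Pi$ be the orthogonal projection onto a subspace $\mathcal W\subset\C^n$ of dimension at most $\delta n$, where $0<\delta<1$. Let
$$\mu=\max_{w\in\mathcal W}\Bigl(\Psi(w)-\frac{\|w\|^2}\lambda\Bigr).$$
Then
$$\mu-n\sqrt{\lambda\delta}\ \le\ \ln\per(I+\lambda\Pi)\ \le\ \mu+n\delta\Bigl(\frac\lambda2+\ln\frac2\delta\Bigr).$$
\end{claim}

\begin{proof}
By (2.1.2), $\per(I+\lambda\Pi)=\E e^{F(g)}$, where $g$ is a standard Gaussian vector in $\mathcal W$ and $F(z)=\Psi(\sqrt\lambda\,z)$. The number $\mu\ge0$ is the maximum of $F(z)-\|z\|^2$ on $\mathcal W$. The lower bound follows from (2.1.3) with $T=1$ and $u$ a maximum point, since $F$ is $\sqrt{\lambda n}$-Lipschitz and $\E\|g\|\le\sqrt{\delta n}$.

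On $\mathcal W$ we have both $F(z)\le\mu+\|z\|^2$ and $F(z)\le\sqrt{\lambda n}\,\|z\|\le(\lambda n+\|z\|^2)/2$. Averaging with weights $1-\delta$ and $\delta$, we get
$$F(z)\le\mu+\frac{\delta\lambda n}2+\Bigl(1-\frac\delta2\Bigr)\|z\|^2 .$$
Since $\E e^{(1-\delta/2)\|g\|^2}=(2/\delta)^{\dim\mathcal W}$, the upper bound follows.
\end{proof}

\subhead{(3.4) Proof of Part (2) of Theorem 1.1}
We fix a small $0<\delta\le1/\lambda$ and take an instance of smooth label cover with the parameters of Lemma 3.2. To each $a\in\mathcal H$ we assign the vector $w$ with coordinates
$$w_{v,s}=\sum_{i=1}^ks_i\,a_v(i),\qquad v\in V,\quad s\in\{-1,1\}^k,$$
where every coordinate is repeated $\lceil1/\delta\rceil$ times. These vectors form a subspace $\mathcal W\subset\C^n$, where $n=\lceil1/\delta\rceil2^k|V|$, and $\dim\mathcal W\le\delta n$. The subspace is spanned by rational vectors, so the orthogonal projection $\Pi$ onto $\mathcal W$ is a rational symmetric matrix, computable in polynomial time. Let $A=I+\lambda\Pi$. Its eigenvalues belong to $\{1,\kappa\}$. We estimate the number $\mu$ of Lemma 3.3.

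In the YES case, $\mathcal W$ contains a vector of signs. Multiplying it by $\sqrt{\lambda-1}$, we see that $\mu\ge\rho_1n$.

In the NO case, let $w\in\mathcal W$ correspond to $a\in\mathcal H$. Then $(\Psi(w)-\|w\|^2/\lambda)/n$ is the average over $v\in V$ of
$$c_v=\E\ln\Bigl(1+\Bigl|\sum_is_i\,a_v(i)\Bigr|^2\Bigr)-\frac{\|a_v\|^2}\lambda,$$
where the $s_i$ are independent random signs. By Jensen's inequality,
$$c_v\le\ln\bigl(1+\|a_v\|^2\bigr)-\frac{\|a_v\|^2}\lambda\le\rho_1 .$$
Since $\ln(1+x^2)\le x$ for $x\ge0$, we also have $c_v\le0\le\rho_2$ when $\|a_v\|\ge\lambda$. By Lemma 3.2, all but at most $\delta|V|$ of the vertices with $\|a_v\|<\lambda$ satisfy $\max_i|a_v(i)|<\delta$.

For such a vertex, we replace the signs $s_i$, one at a time, by independent real normal variables $\xi_i$ with mean $0$ and variance $1$. The function $\ln(1+|z|^2)$ has bounded third derivatives on $\C=\R^2$. By Taylor's formula, the expectation changes in total by at most
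$$C_0\sum_i|a_v(i)|^3\le C_0\lambda^2\delta,$$
where $C_0$ is an absolute constant. The variable $|\sum_i\xi_ia_v(i)|^2$ is distributed as $t_1\xi_1^2+t_2\xi_2^2$ for some $t_1,t_2\ge0$ with $t_1+t_2=\|a_v\|^2$. The function $\E\ln(1+t_1\xi_1^2+t_2\xi_2^2)$ is concave and symmetric in $(t_1,t_2)$. So for a given sum it is largest at $t_1=t_2$, where it equals $P(\|a_v\|^2)$. Thus $c_v\le\rho_2+C_0\lambda^2\delta$. Averaging over all vertices, we obtain
$$\mu\le\bigl(\rho_2+C_0\lambda^2\delta+\rho_1\delta\bigr)n .$$

By Lemma 3.3, if $\delta=\delta(\lambda,\eps)$ is small enough, then
$$\ln\per A\ge\Bigl(\rho_1-\frac\eps3\Bigr)n\ \text{ in the YES case},\qquad\ln\per A\le\Bigl(\rho_2+\frac\eps3\Bigr)n\ \text{ in the NO case}.$$
If $p\le\per A\le e^{(\rho-\eps)n}p$, then $\ln p\ge(\rho_2+2\eps/3)n$ in the first case and $\ln p\le(\rho_2+\eps/3)n$ in the second. Hence $p$ distinguishes the two cases, and Part (2) follows. \qed

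\end{document}
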